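\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\title{The Convergence Rate of Pseudocontractive Updates\\ from a Single Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent, the proximal-point method and the standard splitting methods
all iterate a pseudocontractive (equivalently, averaged) operator $T$.
Gallagher and Tu showed that the error criterion $\norm{x^N-Tx^N}^2$ of such an
iteration is $o(1/N)$. The usual short proof sums the errors, shows that the
series converges, and estimates its tail. We give a proof with no summation.
The squared distances to a fixed point must cross a certain line of slope
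$-\varepsilon/N$, and the definition of pseudocontractivity, applied at the
crossing step, gives the rate. The proof uses no lemma and no convergence
theorem, and it also yields the known explicit bound. An independent appendix
shows that the rate cannot be improved, even in the plane.
\end{abstract}

\section{Introduction}

Gallagher and Tu \cite{GT} observed that the updates of many convex
optimization methods are pseudocontractive, so that one theorem supplies a
convergence rate for all of them. Their main result \cite[Theorem 3]{GT} is
that $\norm{x^N-Tx^N}^2$ is $o(1/N)$. This note shows that the result follows
from looking at one well-chosen step of the iteration.

The contributions are these: (1) we prove the $o(1/N)$ rate, Theorem
\ref{thm:rate}, directly from the definitions, without showing that the errors
are summable or that the iterates converge; (2) we read off the explicit bound
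of \cite[Theorem 2]{GT} from the same argument, Corollary \ref{cor:explicit};
(3) as a supplement, we show in Proposition \ref{prop:sharp} that finite
dimensionality alone gives no better rate.

\subsection{Related Work}

In \cite{GT}, inverse strong monotonicity is used to show that the error is
nonincreasing. A sequence lemma of Dong \cite{Dong} is then applied, and the
proof is finished by the Krasnoselskii--Mann convergence theorem together with
finite dimensionality.

The simplest earlier proof we know is that of Davis and Yin
\cite[Lemma 3 and Theorem 1]{DY}. A compact version is
\cite[Proposition 2.9]{BDP}; see also \cite{Mat}. It rests on two standard
facts: the error is nonincreasing, and it is controlled by the decrease in
squared distance to a fixed point. For resolvents, the resulting $O(1/N)$ bound
goes back to \cite{BL}. We use the same two facts and claim neither. Davis and
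Yin go on to establish summability and to apply Olivier's theorem \cite{Oli},
which says that a nonincreasing summable sequence is $o(1/N)$. That is the part
we replace.

Combettes and Madariaga \cite{CM} have recently extended Olivier's theorem to
stochastic iterations. In the present setting, their argument uses summability
to show that $N\norm{x^N-Tx^N}^2$ has a limit, and the divergence of the
harmonic series to show that the limit is zero.

Our device, comparison with a straight line, is a discrete form of the
classical barrier argument for the mean value inequality. Fixing an index
before letting $N$ grow is also familiar from textbook proofs of Olivier's
theorem. We have not seen the crossing argument used for the present result.

\subsection{Preliminaries}

As in \cite{GT}, we work in $\mathbb{R}^n$ with the Euclidean norm, and the
iteration operator $T:\mathbb{R}^n\to\mathbb{R}^n$ is assumed to have a fixed
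point $x^\star$. The starting point $x^0$ is arbitrary, and $x^{k+1}=Tx^k$. The
\emph{displacement operator} is $G=I-T$, so that $Gx^k=x^k-x^{k+1}$ and
$Gx^\star=0$.

\section{Classes of Operators}

Only two classes are needed.

\begin{defn}
$T$ is \emph{nonexpansive} if $\norm{Tx-Ty}\le\norm{x-y}$ for all $x,y$.
\end{defn}

\begin{defn}
For $\nu>0$, $T$ is $\nu$-\emph{pseudocontractive} if, for all $x,y$,
\begin{align}
\label{eq:pc}
\norm{Tx-Ty}^2\le\norm{x-y}^2-\nu\norm{Gx-Gy}^2.
\end{align}
\end{defn}

Dropping the last term of \eqref{eq:pc} shows that a pseudocontractive operator
is nonexpansive, and hence so are its powers. Optimization methods whose
updates satisfy \eqref{eq:pc} are surveyed in \cite[Section 3]{GT}.

\section{Convergence Rate of $\nu$-Pseudocontractive Updates}

\begin{thm}
\label{thm:rate}
If $T$ is $\nu$-pseudocontractive and has a fixed point $x^\star$, then
$\norm{x^N-Tx^N}^2$ is $o(1/N)$.
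\end{thm}

\begin{proof}
Let $r_k=\norm{x^k-x^\star}^2$ and $r=\inf_k r_k$. Given $\varepsilon>0$, pick
$m$ with $r_m<r+\varepsilon$. For every sufficiently large $N>m$, the
inequality
\begin{align}
\label{eq:line}
r_k<r+\varepsilon\,(1-k/N)
\end{align}
holds at $k=m$ and fails at $k=N$. So it holds at some $k<N$ and fails at
$k+1$. For this $k$,
\begin{align}
\label{eq:chain}
\nu\norm{Gx^N}^2\;\le\;\nu\norm{Gx^k}^2\;\le\;r_k-r_{k+1}\;<\;\varepsilon/N.
\end{align}
The first inequality holds because the nonexpansive map $T^{N-k}$ sends
$x^k,x^{k+1}$ to $x^N,x^{N+1}$, the second is \eqref{eq:pc} at $(x^k,x^\star)$,
and the third comes from the choice of $k$.
\end{proof}

The case $m=0$ of the same argument gives the explicit bound.

\begin{cor}
\label{cor:explicit}
Under the same hypotheses, for every $N\ge0$,
\begin{align}
\norm{x^N-Tx^N}^2\le\frac{\norm{x^0-x^\star}^2}{\nu(N+1)}.
\end{align}
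\end{cor}

\begin{proof}
If $\varepsilon>r_0$, then \eqref{eq:line} holds at $k=0$ for every $N\ge1$.
The crossing index is at most $N-1$, so \eqref{eq:chain} also holds with
$Gx^{N-1}$ in place of $Gx^N$. Let $\varepsilon$ decrease to $r_0$ and replace
$N$ by $N+1$.
\end{proof}

\section{Discussion}

To see what has been removed, write $a_k=\nu\norm{Gx^k}^2$ and reduce the proof
of \cite{DY,BDP} to its essentials. Both proofs start from $a_{k+1}\le a_k$ and
$a_k\le r_k-r_{k+1}$. The earlier proof then takes four steps:
\begin{enumerate}
\item telescope to get $\sum_{k=0}^N a_k\le r_0$;
\item conclude from the bounded partial sums that $\sum_k a_k$ converges;
\item deduce from the Cauchy criterion that
$\sum_{k=\lfloor N/2\rfloor}^N a_k\to0$;
\item bound this block below by $(N/2)\,a_N$.
\end{enumerate}
In their place we use the definition of an infimum, and the fact that a
statement true at $m$ and false at $N$ must change somewhere in between. The
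descent inequality is invoked at one index only, and no auxiliary sequence or
series is shown to converge. The earlier proof is itself only a few lines long,
so the gain lies in the number of steps and tools more than in printed length.

The crossing also explains the difference between $O(1/N)$ and $o(1/N)$. A line
that starts above $r_0$ is crossed for every $N$, which gives the explicit
bound. A line that starts just above $\inf_k r_k$ is crossed for all large $N$,
which makes the constant arbitrarily small.

Finally, the proof uses neither the inner product, nor completeness, nor finite
dimensionality. It applies verbatim to an operator on any normed space that
satisfies \eqref{eq:pc} and has a fixed point.

\appendix
\section{Appendix}

Nothing above depends on this appendix, which shows that Theorem
\ref{thm:rate} is sharp in $\mathbb{R}^2$. Sharpness in Hilbert space is
treated in \cite[Section 6]{DY}, and planar rotations with an angle depending
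on $N$ are known worst cases for a fixed number of iterations \cite{GY}. We
place such rotations on nested annuli to obtain one operator that is slow
infinitely often. We use Kirszbraun's theorem \cite{Kir}: a nonexpansive map
from a subset of $\mathbb{R}^n$ into $\mathbb{R}^n$ has a nonexpansive
extension to all of $\mathbb{R}^n$.

\begin{prop}
\label{prop:sharp}
Let $\nu>0$, and let $\delta_N>0$ tend to zero. There is a
$\nu$-pseudocontractive $T:\mathbb{R}^2\to\mathbb{R}^2$ with $T0=0$ such that,
whenever $\norm{x^0}=1$, we have $\norm{x^N-Tx^N}^2\ge\delta_N/N$ for
infinitely many $N$.
\end{prop}

\begin{proof}
Identify $\mathbb{R}^2$ with $\mathbb{C}$. Put $\alpha=\min\{1/4,1/(1+\nu)\}$
and $\rho_1=1$. Recursively choose positive integers $N_1<N_2<\cdots$ with
$\delta_{N_j}\le(\alpha\rho_j/4)^2$, and set
\begin{align*}
s_j=N_j^{-1/2},\qquad \rho_{j+1}=s_j\rho_j/32,\qquad
\lambda_j=1-s_j^2+is_j\sqrt{1-s_j^2}.
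\end{align*}
Then $|1-\lambda_j|=s_j$ and $|\lambda_j|=(1-s_j^2)^{1/2}\le1-s_j^2/2$.

\emph{The operator.} Define $R0=0$, and $Rz=\lambda_jz$ on each of the disjoint
annuli $A_j=\{z:\rho_j/4\le|z|\le\rho_j\}$. This map is nonexpansive on each
$A_j\cup\{0\}$. If $z\in A_j$ and $w\in A_l$ with $l>j$, then
$|z-w|\ge\rho_j/8$ and $|w|\le\rho_{j+1}\le s_j|z-w|/4$. Therefore
\begin{align*}
|Rz-Rw|&\le|\lambda_j|\,|z-w|+|\lambda_j-\lambda_l|\,|w|\\
&\le(1-s_j^2/2)|z-w|+2s_j|w|\le|z-w|.
\end{align*}
Extend $R$ to a nonexpansive map on $\mathbb{C}$, and let
$T=(1-\alpha)I+\alpha R$. With $u=x-y$ and $v=Rx-Ry$, we have
$Gx-Gy=\alpha(u-v)$ and
\begin{align*}
|Tx-Ty|^2=(1-\alpha)|u|^2+\alpha|v|^2-\alpha(1-\alpha)|u-v|^2.
\end{align*}
Since $|v|\le|u|$ and $(1-\alpha)/\alpha\ge\nu$, inequality \eqref{eq:pc}
follows.

\emph{The iterates tend to zero.} Suppose $Rp=p\ne0$. For $z$ on the segment
$[0,p]$, the inequalities $|Rz|\le|z|$ and $|Rz-p|\le|z-p|$ force $Rz=z$. This
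is impossible, because the segment meets some $A_j$ and $\lambda_j\ne1$. So $0$
is the only fixed point of $R$, and hence of $T$. The iterates are bounded, and
by Theorem \ref{thm:rate} and continuity each of their cluster points is fixed.
Thus $x^k\to0$.

\emph{The iterates linger in each annulus.} Fix $j$. Since
$|Tz|\ge(1-2\alpha)|z|\ge|z|/2$ and $|x^0|=1\ge\rho_j$, the first $m$ with
$|x^m|\le\rho_j$ has $|x^m|\ge\rho_j/2$. On $A_j$, the map $T$ multiplies by a
number of modulus at most $1$ and real part $1-\alpha/N_j$. For
$0\le t\le N_j$, Bernoulli's inequality gives
$(1-\alpha/N_j)^t\ge1-\alpha\ge1/2$, so by induction $x^{m+t}\in A_j$ for all
such $t$. Nonexpansiveness of $T^m$ now gives
\begin{align*}
|Gx^{N_j}|^2\ge|Gx^{m+N_j}|^2=\alpha^2s_j^2\,|x^{m+N_j}|^2
\ge\frac{(\alpha\rho_j/4)^2}{N_j}\ge\frac{\delta_{N_j}}{N_j}.
\end{align*}
As $j$ was arbitrary, the proof is complete.
\end{proof}

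\begin{thebibliography}{99}

\bibitem{BDP}
S.~Bartz, M.~N. Dao and H.~M. Phan.
Conical averagedness and convergence analysis of fixed point algorithms.
arXiv:1910.14185.

\bibitem{BL}
H.~Br\'ezis and P.-L. Lions.
Produits infinis de r\'esolvantes.
\emph{Israel J. Math.} 29, 1978.

\bibitem{CM}
P.~L. Combettes and J.~I. Madariaga.
Almost supermartingale extensions of Olivier's theorem.
arXiv:2607.02489, 2026.

\bibitem{DY}
D.~Davis and W.~Yin.
Convergence rate analysis of several splitting schemes.
arXiv:1406.4834, 2014.

\bibitem{Dong}
Y.~Dong.
The proximal point algorithm revisited.
\emph{J. Optim. Theory Appl.} 161, 2014.

\bibitem{GT}
P.~W. Gallagher and Z.~Tu.
Properties of pseudocontractive updates in convex optimization.
arXiv:1405.7741, 2014.

\bibitem{GY}
G.~Gu and J.~Yang.
Tight sublinear convergence rate of the proximal point algorithm for maximal
monotone inclusion problems.
\emph{SIAM J. Optim.} 30, 2020.

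\bibitem{Kir}
M.~D. Kirszbraun.
\"Uber die zusammenziehende und Lipschitzsche Transformationen.
\emph{Fund. Math.} 22, 1934.

\bibitem{Mat}
S.~Matsushita.
On the convergence rate of the Krasnosel'ski\u{\i}--Mann iteration.
\emph{Bull. Aust. Math. Soc.} 96, 2017.

\bibitem{Oli}
L.~Olivier.
Remarques sur les s\'eries infinies et leur convergence.
\emph{J. Reine Angew. Math.} 2, 1827.

\end{thebibliography}

\end{document}
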